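# A Short Analysis of Following the Perturbed Leader in the Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit decision problem an algorithm repeatedly picks a point from a given set, pays a linear cost, and learns only the amount it paid. Kujala and Elomaa showed that following the perturbed leader achieves a regret of $O(\sqrt{Tm\ln m})$ over $T$ rounds with $m$ experts, and a regret of $O(T^{2/3})$ for general decision vectors. The latter bound also covers the algorithm of McMahan and Blum.

In this paper we derive both bounds from a telescoping sum and the area of a triangle. The argument uses no be-the-leader lemma, no comparison between the distributions of consecutive leaders, and no derivatives of a smoothed potential. It applies to the original algorithm, gives smaller constants, and needs no assumption that the cost estimates are small.

## 1 Introduction

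An online decision problem is given by a set $X\subset\mathbb R^n$ of $m\ge 2$ decision vectors. An *oblivious* adversary fixes cost vectors $c_1,\dots,c_T$ in advance. In round $t$ the algorithm picks $x_t\in X$ and pays $c_t\cdot x_t$. In the *bandit setting* this number is all that it observes.

We write $c_{1:t}=c_1+\dots+c_t$ and denote the $i$th coordinate of $z$ by $z^i$. Let
$$F(z)=\min_{x\in X} z\cdot x,$$
and let $M(z)$ be a decision attaining the minimum, with ties broken in a fixed order. The *regret* is $\mathbb E\left(\sum_t c_t\cdot x_t\right)-F(c_{1:T})$. We assume that $|c_t\cdot x|\le R$ and $\|c_t\|_1\le A$. The diameter of $X$ is $D$ in the one norm and $B$ in the maximum norm. In the *expert setting* $X=\{e_1,\dots,e_m\}$ and $c_t\in[0,1]^m$.

*Follow the Perturbed Leader* (FPL), due to Hannan [1] and to Kalai and Vempala [2], applies $M$ to a randomly perturbed sum of past costs. Awerbuch and Kleinberg [3] and McMahan and Blum [4] brought it to the bandit setting by using estimated costs. Kujala and Elomaa [5] studied a general family of such estimates and proved the two bounds that concern us here. Their expert bound has the same order as that of Auer et al. [6].

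Later proofs have taken two routes. The first is that of Kalai and Vempala. A *be-the-leader* lemma bounds the regret of a fictitious algorithm that sees one round ahead, and a *stability* lemma compares its distribution with that of the real algorithm. Poland [7], Neu and Bartók [8], and Abernethy et al. [9] treat experts in this way. Dani and Hayes [10] build on the full-information bound for FPL to obtain $O(T^{2/3})$ for the algorithm of McMahan and Blum, even against an adaptive adversary.

The second route is the smoothing method of Abernethy et al. [11]. One identifies the expected decision with the gradient of a smoothed version of $F$, bounds the Hessian, and integrates twice. Abernethy, Lee, and Tewari [12] obtain the expert bound in this way for perturbations of bounded hazard rate. Recently Wei [13] used smoothing to reach $\tilde O(\sqrt T)$ for general decision sets with a different algorithm, whose perturbation depends on the past estimates.

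**Table 1.** Analyses of the bandit FPL and the tools that they use.

| Paper | Setting | Tools |
|---|---|---|
| Kujala and Elomaa [5] | Expert, general | Be-the-leader, stability, a separate bound for estimation regret |
| Poland [7], also [8, 9] | Expert | Be-the-leader, stability |
| Dani and Hayes [10] | Algorithm of [4] | Full-information regret bound for FPL |
| Abernethy, Lee, and Tewari [12] | Expert | Gradient and Hessian of a smoothed potential |
| This paper | Expert, general | Telescoping sum, area of a triangle |

We measure how far the leader falls behind in one step, and we compute this *lag* exactly before averaging over the perturbation. For experts its graph is a single triangle. The general case reduces by convexity to a sum of the same triangles. It then remains only to multiply an area by a bound on a density.

Several ingredients are borrowed. The telescoping sum is the regret identity for following the leader [11, 14], and the expected lag is the Bregman divergence of [11, 12]. One of our two density bounds is the hazard rate condition of [12]. Fixing all coordinates but one is familiar from [2, 7] and from the isolation lemma [15]. Our contribution is the direct evaluation of the lag and the reduction of the general case to it, which together replace the other tools in Table 1. The rates themselves are not new.

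Section 2 describes the algorithm. Section 3 bounds the regret by the lags and settles the expert setting, and Section 4 treats general decisions. The numbered theorems of [5] bound an intermediate quantity that our argument does not need. Appendix A recovers those bounds too, and shows that the general one requires a normalization that is not stated in [5].

## 2 The Algorithm and Its Cost Estimate

As in [5], choose vectors $v_x$ such that $\sum_{x\in X}v_xx^{\top}$ is the orthogonal projection onto the span of $X$, and put $E=\sum_x\|v_x\|_1$. In the expert setting $v_x=x$. The algorithm is given in Table 2.

**Table 2.** The bandit FPL of Kujala and Elomaa, with parameters $\epsilon>0$ and $0<\gamma\le1$.

> In round $t$:
>
> 1. With probability $\gamma$ take a *sampling step*: play $x$ with probability $\|v_x\|_1/E$. Otherwise take an *exploitation step*: play $M(\hat c_{1:t-1}+r_t)$, where $r_t$ has fresh independent coordinates of density $f(u)=\frac{\epsilon}{2}e^{-\epsilon|u|}$.
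> 2. Let $q_t(x)$ be the probability, given the past, that $M(\hat c_{1:t-1}+r_t)=x$. Set
> $$p_t(x)=\gamma\frac{\|v_x\|_1}{E}+(1-\gamma)q_t(x),\qquad \hat c_t=\frac{c_t\cdot x_t}{p_t(x_t)}\,v_{x_t}.$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Summing over the decisions with $v_x\ne0$ gives
$$\mathbb E_t(\hat c_t\cdot y)=\sum_x(c_t\cdot x)(v_x\cdot y)=c_t\cdot y\quad\text{for all }y\in X,\tag{1}$$
$$\mathbb E_t\|\hat c_t\|_1^2=\sum_x\frac{(c_t\cdot x)^2\|v_x\|_1^2}{p_t(x)}\le\frac{R^2E^2}{\gamma}.\tag{2}$$
The *sampling-only* variant sets $\hat c_t=0$ on exploitation steps and divides by $\gamma\|v_{x_t}\|_1/E$ on sampling steps. It satisfies (1) and (2) by the same calculation. In the expert setting every $q_t(x)$ is positive, so there Table 2 also makes sense for $\gamma=0$, and (1) still holds.

From now on $r$ is a copy of the perturbation that is independent of the whole run. Its coordinates satisfy
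$$f(u)\le\epsilon/2\qquad\text{and}\qquad f(u)\le\epsilon\,\mathbb P(r^i<u).\tag{3}$$
The second bound is an equality for $u\le0$ and follows from the first for $u>0$. Let $W=-\mathbb E F(r)$. By the symmetry of $r$ and a union bound,
$$0\le W=\frac12\,\mathbb E\max_{x,y\in X}r\cdot(x-y)\le\frac D2\,\mathbb E\|r\|_\infty\le\frac D2\int_0^\infty\min(1,ne^{-\epsilon u})\,\mathrm du=\frac{D(1+\ln n)}{2\epsilon}.\tag{4}$$

## 3 An Upper Bound in Terms of the Lag

When the total cost moves from $z$ to $z+h$, the old leader ends up behind the best decision by the *lag*
$$\Delta(z,h)=(z+h)\cdot M(z)-F(z+h)\ge0.$$

**Lemma 1.** *Suppose that $c_t\cdot(x-y)\le S$ for all $t$ and all $x,y\in X$. Then the regret is at most*
$$\gamma ST+W+(1-\gamma)\sum_{t=1}^T\mathbb E\,\Delta(\hat c_{1:t-1}+r,\hat c_t).$$

*Proof.* Put $z_t=\hat c_{1:t}+r$. By the definition of the lag,
$$\hat c_t\cdot M(z_{t-1})=F(z_t)-F(z_{t-1})+\Delta(z_{t-1},\hat c_t).$$
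Since $r$ is independent of the run, (1) shows that the left side has expectation $\mathbb E(c_t\cdot M(z_{t-1}))$. This is the expected cost of an exploitation step in round $t$.

Sum over $t$, and use $\mathbb E F(z_0)=-W$ and $\mathbb E F(z_T)\le\mathbb E(z_T\cdot M(c_{1:T}))=F(c_{1:T})$. We get
$$\sum_t\mathbb E(c_t\cdot M(z_{t-1}))-F(c_{1:T})\le W+\sum_t\mathbb E\,\Delta(z_{t-1},\hat c_t).$$
The left side enters the regret with weight $1-\gamma$, and the sampling steps add at most $\gamma ST$. $\square$

### 3.1 The Expert Setting

**Theorem 1.** *In the expert setting, for all $\epsilon>0$ and $0\le\gamma\le1$, the regret of the algorithm in Table 2 is at most*
$$\gamma T+\frac{1+\ln m}{\epsilon}+\frac\epsilon2\sum_{t=1}^T\|c_t\|_2^2.$$

*Proof.* Fix the run through round $t$, and suppose that $x_t=e_i$. Then $\hat c_t=\eta e_i$ with $\eta=c_t^i/p_t(e_i)\ge0$. Let $z=\hat c_{1:t-1}+r$, fix all its coordinates except $u=z^i$, and let $\theta$ be the smallest of the fixed ones.

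There is a lag only if expert $i$ leads before the step and trails after it. Thus, for $u\ne\theta$,
$$\Delta(z,\eta e_i)=\begin{cases}u+\eta-\theta&\text{if }\theta-\eta<u<\theta,\\0&\text{otherwise.}\end{cases}$$
This is a triangle of area $\eta^2/2$. It lies to the left of $\theta$, where by (3) the density of $u$ is at most $\epsilon\,\mathbb P(u<\theta)$. The average of $\mathbb P(u<\theta)$ over the other coordinates is $q_t(e_i)$, so the expected lag is at most $\epsilon\eta^2q_t(e_i)/2$. Averaging over the choice of $i$ gives
$$(1-\gamma)\,\mathbb E_t\,\Delta(z,\hat c_t)\le\frac\epsilon2\sum_{i=1}^m(c_t^i)^2\,\frac{(1-\gamma)q_t(e_i)}{p_t(e_i)}\le\frac\epsilon2\|c_t\|_2^2.$$
Now apply Lemma 1 and (4) with $S=1$ and $D=2$. $\square$

Since $\|c_t\|_2^2\le m$, the choice $\gamma=0$ and $\epsilon=\sqrt{2(1+\ln m)/(mT)}$ gives a regret of at most
$$\sqrt{2(1+\ln m)mT}.$$
The analysis in [5] needs $\gamma\ge\epsilon m$ for costs in $[0,1]$. If we keep that much sampling and take $\gamma=\min(1,\epsilon m)$, then $\epsilon=\sqrt{2(1+\ln m)/(3mT)}$ gives $\sqrt6\sqrt{(1+\ln m)mT}$. The corresponding constant in [5] is $4\sqrt5$.

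## 4 The General Case

For arbitrary decisions, $F$ may have several corners along a coordinate line. Each of them contributes one triangle.

**Lemma 2.** *For all $b,h\in\mathbb R^n$ we have $\mathbb E\,\Delta(b+r,h)\le\epsilon B\|h\|_1^2/4$.*

*Proof.* Since $F$ is concave, the left side is convex in $h$. Its maximum over a ball of the one norm is therefore attained at a vertex, so we may assume that $h=\eta e_i$ with $\eta\in\mathbb R$.

Fix all coordinates of $z=b+r$ except $u=z^i$. Then $\varphi(u)=F(z)$ is a minimum of finitely many affine functions, whose slopes $x^i$ differ by at most $B$. If its slope drops by $d_k$ at the corner $\theta_k$, then
$$\varphi(u)=\text{an affine function}+\sum_kd_k\min(u,\theta_k),\qquad d_k>0,\quad\sum_kd_k\le B.$$
Away from the corners the slope of $\varphi$ is $M(z)^i$, and hence
$$\Delta(z,\eta e_i)=\varphi(u)+\eta\varphi'(u)-\varphi(u+\eta).$$
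This expression is linear in $\varphi$ and vanishes for affine functions. For $\min(u,\theta_k)$ it equals $|u+\eta-\theta_k|$ between $\theta_k-\eta$ and $\theta_k$, and zero elsewhere. That is again a triangle of area $\eta^2/2$. The total area is at most $B\eta^2/2$, and the density of $u$ is at most $\epsilon/2$. $\square$

**Theorem 2.** *For all $\epsilon>0$ and $0<\gamma\le1$, the algorithm in Table 2 and its sampling-only variant have regret at most*
$$2\gamma RT+W+\frac{\epsilon BR^2E^2T}{4\gamma},\qquad\text{where }W\le\frac{D(1+\ln n)}{2\epsilon}.$$

*Proof.* Apply Lemma 1 with $S=2R$. Bound each lag by Lemma 2, conditionally on the run, and then use (2) and (4). $\square$

To balance the three terms, let $K=BD(1+\ln n)E^2/4$ and choose $\gamma=\frac12(K/T)^{1/3}$ and $\epsilon=D(1+\ln n)/(4\gamma RT)$. The regret is then at most
$$3R\left(\tfrac14BD(1+\ln n)E^2\right)^{1/3}T^{2/3}.\tag{5}$$
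If this $\gamma$ exceeds one, then (5) exceeds $2RT$ and holds for every algorithm.

The leading term in [5] is $3\cdot2^{1/3}R\left(AD(1+\ln n)E^2\right)^{1/3}T^{2/3}$. There $A$ takes the place of a bound on the coordinates of the decisions (see Appendix A). When $\|x\|_\infty\le A$ on $X$, we have $B\le2A$. Then (5) gives the same expression with the constant $3\cdot2^{-1/3}$ and no lower-order terms.

Finally, consider the algorithm of McMahan and Blum. We may take $n$ to be the dimension of the span of $X$. Choose $n$ decisions whose determinant is largest in absolute value, and use them as the coordinate basis. By Cramer's rule we then have $X\subseteq[-1,1]^n$. This basis is the *barycentric spanner* of [3].

Put $v_{e_i}=e_i$, put $v_x=0$ for the other decisions, and draw the perturbation in these coordinates, as in [5]. The sampling-only variant is now the algorithm of McMahan and Blum. The change of basis preserves $R$, and we have $E=n$, $B\le2$, and $W\le\mathbb E\|r\|_1=n/\epsilon$. Theorem 2 with $\gamma=\frac12nT^{-1/3}$ and $\epsilon=1/(RT^{2/3})$ bounds the regret by
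$$3RnT^{2/3},\tag{6}$$
the case $\gamma>1$ being trivial as before.

Bound (11) of [5] is (6) multiplied by $(4DA(1+\ln n))^{1/3}$, so (6) implies it whenever $DA\ge1/4$. Some convention on units is needed for that expression: multiplying all costs by $\lambda$ multiplies it by $\lambda^{4/3}$, whereas regret scales by $\lambda$.

## 5 Conclusions and Discussion

Both regret bounds of Kujala and Elomaa come from the same triangle, and the two rates correspond to the two inequalities in (3). For experts the triangle lies where the charged expert is the leader. This yields the factor $q_t(e_i)$, which cancels the importance weight and gives $\sqrt T$. In general we use only the height of the density, so the factor $1/\gamma$ remains and gives $T^{2/3}$.

Little else about the perturbation matters. In particular, Section 4 holds unchanged for coordinates uniform on $[-1/\epsilon,1/\epsilon]$. As in [5], we have assumed that the probabilities $p_t(x_t)$ are available to the algorithm. Ways of estimating them in the expert setting are given in [7, 8].

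## A Bounds on the Estimation Regret

Nothing above depends on this appendix. Fix the rounds before $t$, drop the index $t$ from $c_t,\hat c_t,p_t,q_t$, and put $z=\hat c_{1:t-1}+c+r$. Theorems 1 and 2 of [5] concern the *estimation regret*
$$\rho=\mathbb E\big(M(z+\hat c)\cdot(c-\hat c)\big).$$

**General decisions.** Let $\hat c'$ be an independent copy of $\hat c$. We have
$$\Delta(z+\hat c,\hat c'-\hat c)=M(z+\hat c)\cdot(\hat c'-\hat c)+F(z+\hat c)-F(z+\hat c').$$
By (1) and symmetry, the right side has expectation $\rho$. Lemma 2 and (2) therefore give
$$\rho\le\frac{\epsilon B}{4}\,\mathbb E\|\hat c'-\hat c\|_1^2\le\frac{\epsilon BR^2E^2}{\gamma}.\tag{7}$$
The bound in Theorem 2 of [5] is
$$2\epsilon(R^2E+RA)+\frac{2\epsilon}{\gamma}(R^2AE^2+RAE).\tag{8}$$
If $B\le2A$, and in particular if $\|x\|_\infty\le A$ on $X$, then (7) is at most the third of these four terms.

Without a normalization of this kind, (8) is not a valid bound. Take $n=1$, $X=\{0,100,200\}$, $v_{100}=1/100$, $v_0=v_{200}=0$, $c_1=1$, and $\gamma=1/100$. Then $A=1$, $R=200$, and $E=1/100$, so (8) equals $2400\epsilon$. The middle decision leads with probability zero, so $\hat c_1$ is $100$ with probability $1/100$ and zero otherwise. Since $\mathbb E M(b+r)=100e^{-\epsilon b}$ for $b\ge0$, in the first round
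$$\rho=99\left(e^{-\epsilon}-e^{-101\epsilon}\right)=9900\epsilon+O(\epsilon^2).$$
This exceeds (8) for small $\epsilon$. Bound (7) holds in all cases.

**Experts.** By (1), $\rho=\mathbb E\big((M(z+\hat c)-M(z))\cdot(c-\hat c)\big)$. Suppose that $\hat c=\eta e_i$, and let $\theta=\min_{j\ne i}z^j$. Almost surely the integrand vanishes unless $\theta-\eta<z^i<\theta$, and then it is at most $1+\eta$. By (3) this event has probability at most $\epsilon\eta q'(e_i)$, where $q'(e_i)=\mathbb P(M(z)=e_i)$. Substituting $\eta=c^i/p(e_i)$ and averaging over $i$ gives
$$\rho\le\epsilon+\epsilon\sum_{i=1}^m(c^i)^2\,\frac{q'(e_i)}{p(e_i)}.$$

Expert $i$ leads when $r^i$ is below a threshold, and adding $c$ raises that threshold by at most $\|c\|_\infty$. By (3) the function $\ln\mathbb P(r^i<u)$ has slope at most $\epsilon$. Under the assumption $\epsilon m\|c\|_\infty\le\gamma$ of [5], it follows that $q'(e_i)\le e^{\gamma/m}q(e_i)$. Hence
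$$(1-\gamma)\rho\le\epsilon\left(1+3\|c\|_2^2\right)\le\epsilon\left(2(\|c\|_1+1)+\|c\|_2^2\right).$$

This is the bound in Theorem 1 of [5]. The quantity evaluated in equations (8) and (9) of that paper is $(1-\gamma)\rho$, because the distribution used there includes the sampling step, whose contribution is zero by (1). For $\gamma\le1/2$ the same bound holds for $\rho$ itself, since then $e^{\gamma/m}/(1-\gamma)<3$.
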